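\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\law}{\xrightarrow{\mathcal L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Products of partial sums and of stable polynomials]
{Limit theorems for products of general partial sums and of stable polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which families of partial sums of i.i.d.\ positive random variables have an asymptotically log-normal product. If $X_1$ and $\log X_1$ have finite, non-zero variances, it is enough that no index carries a dominant weight. The condition is also necessary when $\log X_1$ is bounded. The same holds for products of stable polynomials with non-negative coefficients. We also prove a Berry--Esseen bound (under third moments for partial sums, and for bounded $\log X_1$ in general) and, under a decay condition on the weights, an almost sure central limit theorem.
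\end{abstract}

\maketitle

\section{Introduction}

Throughout, $X_1,X_2,\dots$ are independent copies of a positive, non-constant random variable with law $\nu$, and $S_k=X_1+\dots+X_k$. We write $\mu=\E X_1$ and $\gamma=(\Var X_1)^{1/2}/\mu$, and $\N$ is a standard normal variable with distribution function $\Phi$. Products of partial sums first appeared in the work of Arnold and Villase\~nor \cite{AV} on records, where $\nu$ is exponential. Rempa{\l}a and Weso{\l}owski \cite{RW} removed this restriction.

\medskip
\noindent\textbf{Theorem RW.} If $\E X_1^2<\infty$, then
\[
\Big(\frac{\prod_{k=1}^nS_k}{n!\,\mu^n}\Big)^{1/(\gamma\sqrt n)}\law e^{\sqrt2\,\N}.
\]

An almost sure version is due to Gonchigdanzan and Rempa{\l}a \cite{GR}. Heavy tails are treated in \cite{Qi,LQ}, the invariance principle in \cite{ZH}, and mutually independent partial sums in \cite{Ko}. Miao \cite{M} replaced the initial segments by the sums that omit one term, and proved the following theorem together with its almost sure version.

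\medskip
\noindent\textbf{Theorem M.} If $\E X_1^2<\infty$, then
\[
\Big(\frac{\prod_{k=1}^n(S_n-X_k)}{(n-1)^n\mu^n}\Big)^{1/(\gamma\sqrt n)}\law e^{\N}.
\]

Two quite different families of index sets thus give the same type of limit. Which families do? Put $S_A=\sum_{i\in A}X_i$ and consider
\begin{equation}\label{sub}
\Pi=\prod_{\emptyset\ne A\subset\{1,\dots,n\}}S_A^{\,w_A},\qquad
a_i=\sum_{A\ni i}\frac{w_A}{|A|},
\end{equation}
with exponents $w_A\ge0$, not all zero. The proofs of the two theorems above linearize each logarithm. This is not possible in \eqref{sub}, since the sets may be small, and there may be exponentially many of them. We show that the numbers $a_i$ nevertheless govern the answer, however the sets overlap.

The argument applies to a larger class. A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. Examples are the sums $\sum_{i\in A}x_i$, the elementary symmetric polynomials, and $\det\sum_ix_iu_iu_i^{\mathsf T}$ for vectors $u_i$ spanning $\mathbb R^r$; see \cite{BBL,Wa}. By a \emph{stable product} we mean a non-constant function $\Pi=\prod_lP_l^{w_l}$ on $(0,\infty)^n$, where the $P_l$ are finitely many stable polynomials with non-negative coefficients and $w_l>0$. With $X=(X_1,\dots,X_n)$, define
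\begin{equation}\label{weights}
F=\log\Pi,\qquad a_i=\E[X_i\,\partial_iF(X)],\qquad B^2=\sum_{i=1}^na_i^2 .
\end{equation}
This agrees with \eqref{sub}, because $\E(X_i/S_A)=1/|A|$ for $i\in A$. Our standing assumption is
\begin{equation}\label{mom}
\E X_1^2+\E\log^2X_1<\infty .
\end{equation}

The main result, Theorem \ref{clt}, says that $\Var F(X)$ is of order $B^2$, and that $F(X)$, standardized by its mean and variance, is asymptotically normal whenever $\max_ia_i/B\to0$. If $\log X_1$ is bounded, this condition is also necessary. Section 3 bounds the Kolmogorov distance by $C\sum_ia_i^3/B^3$, for the products \eqref{sub} under third moments and for all stable products when $\log X_1$ is bounded. Section 4 gives the almost sure version when the early indices carry little weight. Theorems RW and M do not need the logarithmic moment in \eqref{mom}. We need it because one-element sets are allowed.

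We know of no earlier theorem that covers arbitrary families, or arbitrary stable polynomials. The closest results are the following. When all sets have the same size, the logarithm of \eqref{sub} is a weighted or incomplete $U$-statistic. For general kernels on sets of size $k$, each index lying in $r$ sets, Miglioli and Awan \cite{MA} obtain the rate $k^{5/2}r^{3/2}n^{-1/2}$. For the logarithmic kernel we obtain $n^{-1/2}$, uniformly in $k$ and $r$. Fully symmetric statistics are the subject of van Zwet's bound \cite{vZ}. Elementary symmetric polynomials of growing order have been studied separately in different ranges of the order \cite{Sz,EH}. For spanning trees, Janson \cite{Ja} proved log-normality of their number in $G(n,p)$, and Makowiec \cite{Ma} studies the limiting free energy on lattice boxes with random conductances. Lam and Sen \cite{LS} prove a central limit theorem for a related partition function, that of the monomer--dimer model, using bounded degrees and decay of correlations. We use neither. The central limit theorems of \cite{GLP,MS} concern a different object, namely a distribution whose generating function is stable.

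\section{Central limit theorem}

The letters $c,C$ denote positive constants depending only on $\nu$, unless a subscript indicates otherwise. Inside expectations, functions are evaluated at $X$. For a sequence $\Pi_n$ we write $F_n,a_{n,i},B_n$ for the quantities in \eqref{weights}, and $v_n^2=\Var F_n(X)$.

\begin{thm}\label{clt}
Assume \eqref{mom}, and let $\Pi_n$ be a stable product in $n$ variables.
\begin{enumerate}
\item[(i)] We have $cB_n^2\le v_n^2\le CB_n^2$.
\item[(ii)] If
\begin{equation}\label{noether}
\max_{i\le n}a_{n,i}/B_n\to0,
\end{equation}
then
\begin{equation}\label{limit}
\Big(\frac{\Pi_n(X)}{\exp\E F_n}\Big)^{1/v_n}\law e^{\N}.
\end{equation}
\item[(iii)] If $\log X_1$ is bounded, then \eqref{limit} implies \eqref{noether}.
\end{enumerate}
\end{thm}

We drop the index $n$ where possible, and ignore variables on which $\Pi$ does not depend. Let $x^{j,t}$ be the vector $x$ with its $j$th coordinate replaced by $t$, and put
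\[
m_i(x)=x_i\partial_iF(x),\qquad q_i(x)=m_i(x^{i,1}),\qquad h_{ij}=-\partial_i\partial_jF .
\]
We call $m_i$ the \emph{share} of the index $i$. The shares are positive and their sum is at most $\sum_lw_l\deg P_l$. In particular $F(X)$ is square integrable.

The proof rests on the following fact: when one variable is lowered, all other shares increase, by no more in total than the share of that variable decreases. Monotonicity of logarithmic derivatives of stable polynomials is well known (compare the barrier functions of \cite{MSS}), but we include the proof.

\begin{lem}\label{shares}
For all $i,j$, all $x\in(0,\infty)^n$ and all $t>0$,
\begin{gather}
0\le h_{ij}(x^{j,t})\le\max(1,x_j^2/t^2)\,h_{ij}(x),\qquad
\sum_jx_jh_{ij}\le\partial_iF,\label{hess}\\
\min(1,x_i)\,q_i\le m_i\le\max(1,x_i)\,q_i.\label{own}
\end{gather}
Moreover, $m_i$ is non-increasing in $x_j$ for $j\ne i$, and for $0<s<t$,
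\begin{equation}\label{transfer}
\sum_{i\ne j}\big(m_i(x^{j,s})-m_i(x^{j,t})\big)\le m_j(x^{j,t})-m_j(x^{j,s}).
\end{equation}
\end{lem}

\begin{proof}
By linearity it suffices to treat $F=\log P$. Let $g=\partial_iP/P$. Factoring $P$ in its $i$th variable shows that $\operatorname{Im}g\le0$ when all variables lie in the upper half-plane. Let $r(t)$ be either $g(x^{j,t})$ or $g(tx)$. By continuity, the real rational function $r$ satisfies $\operatorname{Im}r\le0$ in the upper half-plane. Hence its poles are real and simple, and
\[
r(t)=b_0-b_1t+\sum_l\frac{c_l}{t+\rho_l},\qquad b_1\ge0,\quad c_l>0 .
\]
Since $r$ is finite and non-negative on $(0,\infty)$, we have $\rho_l\ge0$, $b_1=0$ and $b_0\ge0$. So $-r'(t)$ is non-negative and non-increasing, while $-t^2r'(t)$ and $tr(t)$ are non-decreasing. The two choices of $r$ give the two parts of \eqref{hess}. Consequently
\[
0\le-\sum_{i\ne j}\partial_jm_i=\sum_{i\ne j}x_ih_{ij}\le\partial_jF-x_jh_{jj}=\partial_jm_j ,
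\]
and integration gives \eqref{transfer}. Finally, $m_i$ is non-decreasing and $m_i/x_i$ is non-increasing in $x_i$, which gives \eqref{own}.
\end{proof}

Let $\phi(t)=\log t$ for $t\le1$ and $\phi(t)=t-1$ for $t\ge1$, and let $\psi=1+|\phi|$. Then \eqref{mom} says that $\E\psi(X_1)^2<\infty$. Since $q_i$ does not depend on $x_i$, \eqref{own} yields
\begin{equation}\label{first}
|F(x^{i,s})-F(x^{i,t})|\le|\phi(s)-\phi(t)|\,q_i(x),\qquad ca_i\le\E q_i\le Ca_i .
\end{equation}
The weights $a_i$ are only first moments. The next lemma shows that, after summation over $i$, they also control second moments and tails. No negative moment of $X_1$ is needed for this.

\begin{lem}\label{entropy}
For every $\tau\ge2$,
\[
\sum_i\E q_i^2\le CB^2,\qquad
\sum_i\E\big[q_i^2I(q_i>\tau a_i)\big]\le\frac{CB^2}{\log\tau}.
\]
\end{lem}

\begin{proof}
We use two standard properties of $\Ent Y=\E[Y\log(Y/\E Y)]$; see \cite[Chapter 4]{BLM}. For a function of independent variables it is at most the sum of the expected entropies in each variable. Also, $\Ent Y\le\E[Y\log(Y/b)-Y+b]$ for every $b>0$.

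Let $f$ be a bounded positive function of independent variables, and let $f_j$ be its supremum over the $j$th variable. We have $u^2\log u^2-u^2+1\le2(1-u)^2$ on $(0,1]$. Taking $b=f_j^2$ in the $j$th variable therefore gives
\begin{equation}\label{lsi}
\Ent f^2\le2\sum_j\E(f_j-f)^2 .
\end{equation}
The inequality $\log y\ge1-1/y$, with $y=f\,\E f/\E f^2$, gives $\E[f^2\log(f/\E f)]\le\Ent f^2$. As $u^2\log u\ge-1$, it follows that
\begin{equation}\label{logplus}
\E\big[f^2\log^+(f/\E f)\big]\le\Ent f^2+\E f^2 .
\end{equation}

Apply \eqref{lsi} and \eqref{logplus} to $f=m_i$, conditionally on $X_i$, and sum over $i$. Letting $s\downarrow0$ in \eqref{transfer} shows that the non-negative numbers $(m_i)_j-m_i$, $i\ne j$, have sum at most $m_j$. The sum of their squares is then at most $m_j^2$. With $\bar m_i=\E[m_i\mid X_i]$ and $M=\sum_i\E m_i^2<\infty$, we obtain $\sum_i\E[m_i^2\log^+(m_i/\bar m_i)]\le3M$. Thus
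\begin{equation}\label{self}
\sum_i\E\big[m_i^2I(m_i>\tau\bar m_i)\big]\le3M/\log\tau .
\end{equation}
For $\tau=e^6$ this gives $M\le M/2+e^{12}\sum_i\E\bar m_i^2$. By \eqref{own} and \eqref{first}, $\bar m_i\le Ca_i\max(1,X_i)$. Hence $M\le CB^2$.

Fix a compact interval $J_*\subset(0,\infty)$ with $\nu(J_*)\ge1/2$. The event $\{X_i\in J_*\}$ is independent of $q_i$, and on it $m_i\ge cq_i$ and $\bar m_i\le Ca_i$. Therefore
\[
\E q_i^2\le C\,\E m_i^2,\qquad
\E\big[q_i^2I(q_i>\tau a_i)\big]\le C\,\E\big[m_i^2I(m_i>c\tau\bar m_i)\big].
\]
This proves the first assertion, and by \eqref{self} the second one for large $\tau$. For bounded $\tau$ the second assertion follows from the first.
\end{proof}

We shall use the identity behind Chatterjee's method \cite{Ch}; see also \cite{LRP}. Let $\E_j$ denote integration over $X_j$, and let $\nabla_j=\mathrm{Id}-\E_j$. For $0\le\theta\le1$ put
\[
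T_\theta=\prod_k(\E_k+\theta\nabla_k),\qquad
T^{(j)}_\theta=\prod_{k\ne j}(\E_k+\theta\nabla_k),\qquad
R_j=\int_0^1T_\theta^{(j)}\,d\theta .
\]
The operator $T_\theta$ keeps each coordinate with probability $\theta$, resamples it otherwise, and averages. All three operators are positive contractions of every $L^p$. Differentiation in $\theta$ gives
\begin{equation}\label{decomp}
U-\E U=\sum_jR_j\nabla_jU,\qquad U\in L^1 .
\end{equation}
Set
\[
W=F-\E F,\qquad\xi_j=\nabla_jF,\qquad\eta_j=R_j\xi_j,\qquad\Gamma=\sum_j\xi_j\eta_j .
\]
Then $W=\sum_j\eta_j$ and $\E_j\eta_j=0$, and $W-\xi_j$ does not depend on $X_j$. So for Lipschitz $f$,
\begin{equation}\label{stein}
\E[Wf(W)]=\E[\Gamma f'(W)]+\sum_j\E\Big[\eta_j\int_0^{\xi_j}\big(f'(W-u)-f'(W)\big)du\Big].
\end{equation}
In particular $\E\Gamma=v^2$.

\begin{proof}[Proof of Theorem \ref{clt}]
Replacing $\Pi$ by $\Pi^{1/B}$, we may assume that $B=1$.

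(i) By \eqref{first}, $|\xi_j|\le C\psi(X_j)q_j$. The Efron--Stein inequality and Lemma \ref{entropy} give $v^2\le\sum_j\E\xi_j^2\le C$. In the other direction, \eqref{own} shows that for $s<t$,
\[
\E F(X^{i,t})-\E F(X^{i,s})\ge\E q_i\int_s^t\min(1,1/u)\,du .
\]
Since $\nu$ is not a point mass,
\begin{equation}\label{proj}
\Var\E[F\mid X_i]\ge ca_i^2 .
\end{equation}
The centred projections are orthogonal, so $v^2\ge c$.

(ii) We first approximate $\xi=(\xi_j)$ by a vector with small coordinates. Let $K>1$, $J=[1/K,K]$ and $\delta>0$. Define
\[
\xi_j^K(x)=I(x_j\in J)\int_J\big(F(x)-F(x^{j,u})\big)\nu(du),\qquad
\zeta_j=\max\big(-\delta,\min(\xi_j^K,\delta)\big).
\]
By \eqref{first}, $|\xi_j^K|\le C\psi(x_j)q_j$ and $|\xi^K_j|\le C_Kq_j$. By \eqref{first} and Lemma \ref{entropy},
\[
\sum_j\E(\xi_j-\xi_j^K)^2\le
C\,\E\big[(\phi(X_1)-\phi(X_2))^2I((X_1,X_2)\notin J^2)\big]=:\varepsilon_K^2,
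\]
and $\varepsilon_K\to0$ as $K\to\infty$. By \eqref{noether} and the second part of Lemma \ref{entropy}, $\sum_j\E(\xi_j^K-\zeta_j)^2\to0$ as $n\to\infty$. Hence
\begin{equation}\label{approx}
\limsup_{n\to\infty}\sum_j\E(\xi_j-\zeta_j)^2\le\varepsilon_K^2 .
\end{equation}

Next we bound the effect of one variable on the whole vector. Let $j\ne k$ and $s<t$. If $x_j,u\in J$, then $h_{jk}(x^{j,u})\le K^5x_jh_{jk}(x)$ by \eqref{hess}. Write the double difference of $F$ as a double integral of $h_{jk}$, and use $x_jh_{jk}=-\partial_km_j$. This gives
\[
|\xi_j^K(x^{k,s})-\xi_j^K(x^{k,t})|\le K^6\big(m_j(x^{k,s})-m_j(x^{k,t})\big).
\]
Summing by \eqref{transfer} and \eqref{own}, and adding the term $j=k$, we get
\begin{equation}\label{column}
\sum_j|\xi_j^K(x^{k,s})-\xi_j^K(x^{k,t})|\le C_K\max(1,s,t)\,q_k(x).
\end{equation}
The same bound holds for $\zeta$, since truncation is $1$-Lipschitz.

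We now show that $\Gamma$ is concentrated. We have $\Gamma=\int_0^1\Gamma_\theta\,d\theta$ with $\Gamma_\theta=\sum_j\xi_jT_\theta^{(j)}\xi_j$, and $\E|\Gamma_\theta|\le C$. Fix $\theta>0$, and let $Y$ be obtained from $X$ by the resampling that defines $T_\theta$. Since $T_\theta\xi_j=\theta T_\theta^{(j)}\xi_j$,
\[
\theta\Gamma_\theta=\E\Big[\sum_j\xi_j(X)\xi_j(Y)\Bigm|X\Big].
\]
The variable $Q=\sum_j\zeta_j(X)\zeta_j(Y)$ is a function of the independent pairs $(X_k,Y_k)$, and $Y$ has the law of $X$. By $|\zeta_j|\le\delta$, \eqref{column} and the Efron--Stein inequality,
\[
\Var Q\le C_K\delta^2\sum_k\E q_k^2\le C_K\delta^2 .
\]
By \eqref{approx} and the Cauchy--Schwarz inequality,
\[
\limsup_{n\to\infty}\theta\,\E|\Gamma_\theta-\E\Gamma_\theta|\le C\varepsilon_K+C_K\delta .
\]
Let $\delta\to0$ and then $K\to\infty$. Dominated convergence in $\theta$ yields $\E|\Gamma-v^2|\to0$.

It remains to treat the last term of \eqref{stein}. We have
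\[
\xi_j^2\min(1,\xi_j^2)\le4\delta^2\xi_j^2+4(\xi_j-\zeta_j)^2 ,
\]
and $\sum_j\E\eta_j^2\le C$. So \eqref{approx} and the Cauchy--Schwarz inequality give
\[
\sum_j\E\big[|\eta_j\xi_j|\min(1,|\xi_j|)\big]\to0 .
\]
Now \eqref{stein} with $f(w)=e^{\mathrm itw}$ shows that $\E[We^{\mathrm itW}]-\mathrm itv^2\E e^{\mathrm itW}\to0$ for every $t$. The variables $W$ are bounded in $L^2$. Along any subsequence on which $W$ converges in law and $v\to v_*>0$, the limiting characteristic function therefore solves $\varphi'(t)=-v_*^2t\varphi(t)$. Thus $W/v\law\N$, which is \eqref{limit}.

(iii) Choose $K$ with $\nu(J)=1$, so that $\xi=\xi^K$ on $J^n$. By \eqref{hess}, $\partial_iF$ is non-increasing in every variable and $t\,\partial_iF(t,\dots,t)$ is non-decreasing. Hence $\partial_iF(x)\le K^2\partial_iF(y)$ for $x,y\in J^n$. Together with \eqref{column}, this gives on $J^n$
\begin{equation}\label{bounded}
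q_i+\partial_iF+|\xi_i|\le Ca_i,\qquad\sum_j|\nabla_i\xi_j|\le Ca_i .
\end{equation}

Suppose that \eqref{limit} holds and \eqref{noether} fails. Relabel the variables so that $a_{n,1}\ge a_{n,2}\ge\cdots$. Along a subsequence, $v_n$ converges and $a_{n,i}\to\alpha_i$ for each $i$, with $\alpha_1>0$ and $\sum_i\alpha_i^2\le1$. By monotonicity, $\sqrt k\,\alpha_k\to0$. Choose $k=k_n\to\infty$ so slowly that $k\sum_{i\le k}|a_{n,i}-\alpha_i|\to0$. Put
\[
U_n=\E[W\mid X_1,\dots,X_k],\qquad V_n=\E[W\mid X_{k+1},\dots,X_n].
\]
The difference $W-U_n-V_n$ consists of the Hoeffding components that involve both blocks of variables. By \eqref{bounded},
\[
\E(W-U_n-V_n)^2\le\sum_{i\le k<j}\E(\nabla_i\xi_j)^2
\le Ca_{n,k}\sum_{i\le k}a_{n,i}\le C\sqrt k\,a_{n,k}\to0 .
\]
Along a further subsequence, $(U_n,V_n)$ converges in law to an independent pair $(U,V)$ whose sum is normal. By Cram\'er's theorem, $U$ is normal or constant.

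The martingale differences of $U_n$ are bounded by $Ca_{n,i}$. Hence
\[
\log\E e^{tU_n}\le C\sum_{i\le k}\min\big(|t|a_{n,i},\,t^2a_{n,i}^2\big).
\]
In the limit, $\log\E e^{tU}\le C\sum_i\min(|t|\alpha_i,t^2\alpha_i^2)=o(t^2)$ as $t\to\infty$. So $U$ is constant. But the same bound makes $U_n^2$ uniformly integrable, and then \eqref{proj} gives $\Var U\ge c\alpha_1^2>0$. This is a contradiction.
\end{proof}

Condition \eqref{noether} can often be checked without computing any expectation.

\begin{cor}\label{examples}
Under \eqref{mom}, the limit \eqref{limit} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\Pi_n=\prod_{A\in\mathcal A_n}S_A$, where the sets in $\mathcal A_n$ have a common size and every index lies in the same positive number of them. Both numbers may depend on $n$ in any way.
\item[(b)] $\Pi_n$ is a stable product invariant under a transitive group of permutations of the variables. This includes the elementary symmetric polynomial of any order $1\le k_n\le n$, for which $v_n^2$ is of order $k_n^2/n$.
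\item[(c)] $\Pi_n=\det\sum_{i\le n}x_iu_{n,i}u_{n,i}^{\mathsf T}$, where the vectors $u_{n,i}$ span $\mathbb R^{r_n}$ and $r_n^2/n\to\infty$. This includes the spanning tree polynomial of any connected graph with $n$ edges and $r_n+1$ vertices.
\end{enumerate}
\end{cor}

\begin{proof}
In (a) and (b) all the weights are equal. For a homogeneous polynomial their sum is the degree. In (c) the polynomial has degree at most one in each variable, so $a_{n,i}\le1$, while $B_n^2\ge r_n^2/n$.
\end{proof}

When large sets carry most of the weight, the variance has a simple asymptotic form.

\begin{prop}\label{variance}
Assume \eqref{mom}, and let $\Pi_n$ be of the form \eqref{sub}. Suppose that for each fixed $l$,
\[
\sum_i\Big(\sum_{A\ni i,\ |A|\le l}\frac{w_{n,A}}{|A|}\Big)^2=o(B_n^2).
\]
Then $v_n^2\sim\gamma^2B_n^2$.
\end{prop}

\begin{proof}
Since $X_1>0$, Chernoff's bound gives $\PP(S_l\le l\mu/2)\le e^{-cl}$. Therefore
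\begin{equation}\label{neg}
\|(1+S_l)^{-1}\|_p\le C_p/(l+2),\qquad l\ge0,\quad 1\le p<\infty .
\end{equation}
Let $X',X''$ be further independent copies of $X_1$. As $l\to\infty$,
\[
l\big(\log(X'+S_{l-1})-\log(X''+S_{l-1})\big)\to(X'-X'')/\mu\quad\text{a.s.}
\]
The left side is bounded in absolute value by $|\phi(X')-\phi(X'')|\,l/(1+S_{l-1})$. By \eqref{neg} and independence, the convergence also holds in $L^2$. So there are numbers $\epsilon_l\to0$ such that
\[
\big\|\nabla_i\big(\log S_A-S_A/(\mu|A|)\big)\big\|_2\le\epsilon_{|A|}/|A|,\qquad i\in A .
\]
By the Efron--Stein inequality,
\[
\Var\Big(F_n-\sum_i\frac{a_{n,i}X_i}{\mu}\Big)\le
\sum_i\Big(\sum_{A\ni i}\frac{w_{n,A}\,\epsilon_{|A|}}{|A|}\Big)^2=o(B_n^2).\qedhere
\]
\end{proof}

For initial segments, $a_{n,i}=\sum_{k=i}^n1/k$ and $B_n^2=2n-\sum_{k\le n}1/k$. For the sums that omit one term, $a_{n,i}=1$ and $B_n^2=n$. This accounts for the constants $\sqrt2$ and $1$ in Theorems RW and M.

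\begin{rmk}
Neither moment in \eqref{mom} can be dropped from Theorem \ref{clt}(i). For $\Pi=x_1\cdots x_n$ the variance is finite only if $\E\log^2X_1<\infty$. For $\Pi=x_1+\dots+x_n$ the bound reads $\Var\log S_n\le C/n$. If $\mu<\infty$, this makes $(S_n-S_n')/\sqrt n$ tight for an independent copy $S_n'$, and so forces $\E X_1^2<\infty$. Some restriction on $\nu$ is also needed in (iii), as $\Pi_n=x_1$ with log-normal $X_1$ shows.
\end{rmk}

\section{Rate of convergence}

If only one-element sets occur in \eqref{sub}, then $F=\sum_ia_i\log X_i$, and the Berry--Esseen theorem gives an error of order $\sum_ia_i^3/B^3$. The same bound holds for every family of sets.

\begin{thm}\label{be}
Suppose that either
\begin{enumerate}
\item[(a)] $\Pi$ is of the form \eqref{sub} and $\E X_1^3+\E|\log X_1|^3<\infty$, or
\item[(b)] $\Pi$ is any stable product and $\log X_1$ is bounded.
\end{enumerate}
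Then
\begin{equation}\label{bebound}
\sup_z\Big|\PP\Big(\frac{F-\E F}{v}\le z\Big)-\Phi(z)\Big|\le\frac C{B^3}\sum_ia_i^3 .
\end{equation}
\end{thm}

With equal weights the bound is $C/\sqrt n$. This order cannot be improved in general: if $\nu$ has two atoms and $\Pi$ is symmetric, then $F(X)$ has an atom of mass at least $c/\sqrt n$.

In the rest of this section $B=1$ and $L=\sum_ia_i^3$. We follow the concentration inequality approach to Stein's method \cite{CGS}. The inequality we need has a random weight, which may depend on all the variables.

\begin{lem}\label{conc}
Assume \eqref{mom}, and let $\Pi$ be a stable product. If $Z\ge0$ is square integrable and non-increasing in every variable, then for all real $y$ and $\delta>0$,
\[
\E\big[Z\,I(|F-y|\le\delta)\big]\le C(\delta+L)\|Z\|_2 .
\]
\end{lem}

\begin{proof}
Choose $t_0<t_1$ with $p=\PP(X_1\le t_0)>0$ and $\PP(X_1\ge t_1)>0$. Let $\tau\ge1$ be a large constant. We may assume $\delta\ge2\tau L$. Then $G=\{i:a_i\le\delta/\tau\}$ satisfies $\sum_{i\in G}a_i^2\ge1/2$. Put
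\[
\Lambda=\sum_{i\in G}a_i\min(m_i,\delta)\,I(X_i\ge t_1).
\]
Since $\min(q,\delta)\ge q-q^2/\delta$, we obtain from \eqref{own}, \eqref{first} and Lemma \ref{entropy} that
\[
\E\Lambda\ge c\sum_{i\in G}a_i\big(\E q_i-\E q_i^2/\delta\big)\ge c-C/\tau .
\]
Fix $\tau$ so that the right side is positive. By \eqref{transfer}, changing $x_k$ from $s$ to $t$ changes $\Lambda$ by at most $2\delta\max(1,s,t)q_k$. Hence $\Var\Lambda\le C\delta^2$. With $D=\{|F-y|\le\delta\}$, it follows that
\begin{equation}\label{lam}
c\,\E[Z\,I(D)]\le\E[Z\,I(D)\Lambda]+C\delta\|Z\|_2 .
\end{equation}

The function $V=Z\min(3\delta,(y+\delta-F)^+)$ is non-increasing in every variable. If $X_i'$ is an independent copy of $X_i$, then
\[
\E\big[V\,(I(X_i\le t_0)-p)\big]
=\E\big[\big(V(X^{i,X_i'})-V(X)\big)I(X_i'\le t_0<X_i)\big].
\]
By concavity in $x_i$, lowering $X_i\ge t_1$ to $X_i'\le t_0$ lowers $F$ by at least $(1-t_0/t_1)m_i(X)$. On $D$ it therefore raises $V$ by at least $cZ\min(m_i,\delta)$. Consequently
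\[
c\,\E[Z\,I(D)\Lambda]\le\E\Big[V\sum_{i\in G}a_i\big(I(X_i\le t_0)-p\big)\Big]\le\|V\|_2\le3\delta\|Z\|_2 .
\]
Together with \eqref{lam}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{be}]
Let $f$ be the bounded solution of $v^2f'(w)-wf(w)=I(w\le z)-\Phi(z/v)$. The function $wf(w)$ is continuous and increases from $\Phi(z/v)-1$ to $\Phi(z/v)$; see \cite[Lemma 2.3]{CGS}. Thus
\[
v^2f'(w)=I(w\le z)-\int I(w\le y)\,\lambda(dy)
\]
for a probability measure $\lambda$. By \eqref{stein} and $v\ge c$, the left side $\Delta$ of \eqref{bebound} satisfies
\begin{equation}\label{reduce}
\Delta\le C\sup_y\Big\{|\Cov(\Gamma,I(F\le y))|
+\sum_j\E\big[|\xi_j\eta_j|\,I(|F-y|\le|\xi_j|)\big]\Big\}.
\end{equation}

In each of the two cases we shall choose non-negative functions $\beta_{jk},\chi_{jk}$, symmetric in $j,k$ and not depending on $x_j,x_k$, such that
\begin{equation}\label{major}
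q_j\le\beta_{jk},\qquad
h_{jk}\le\phi'(x_j)\phi'(x_k)\chi_{jk}\quad(j\ne k),\qquad\chi_{jj}=\beta_{jj}.
\end{equation}
Given these, write $R=\int_0^1T_\theta\,d\theta$, $\psi_j=\psi(x_j)$, and
\[
Z_{jk}=(\mathrm{Id}+R)\big(\chi_{jk}R\beta_{jk}+\beta_{jk}R\chi_{jk}\big),\qquad
\omega_{jk}=\begin{cases}\psi_j^2\psi_k,&j\ne k,\\ \psi_j^2,&j=k.\end{cases}
\]
By \eqref{first}, $|\xi_j|\le C\psi_j\beta_{jk}$ and $|\eta_j|\le C\psi_jR\beta_{jk}$. For $k\ne j$, replacing $x_k$ by $t$ changes $\xi_j$ by at most $C\psi_j|\phi(x_k)-\phi(t)|\chi_{jk}$. It changes $\eta_j$ by at most the same expression with $R\chi_{jk}$ in place of $\chi_{jk}$. Using also $\E\psi(X_1)^2\le C\psi_j^2$, we get for all $j,k$
\[
|R_k\nabla_k(\xi_j\eta_j)|\le C\omega_{jk}Z_{jk},\qquad|\xi_j\eta_j|\le C\omega_{jj}Z_{jj}.
\]

Let $F_{jk}$ be $F$ with $x_j$ and $x_k$ set equal to $1$. Then $|F-F_{jk}|\le(\psi_j+\psi_k)\beta_{jk}$. By \eqref{decomp} and $\E_kR_k\nabla_k=0$,
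\[
\Cov(\Gamma,I(F\le y))=\sum_{j,k}\E\big[\big(I(F\le y)-I(F_{jk}\le y)\big)R_k\nabla_k(\xi_j\eta_j)\big].
\]
So \eqref{reduce} becomes
\begin{equation}\label{master}
\Delta\le C\sup_y\sum_{j,k}\E\Big[\omega_{jk}Z_{jk}\,I\big(|F_{jk}-y|\le C(\psi_j+\psi_k)\beta_{jk}\big)\Big].
\end{equation}

\emph{Case} (a). Take
\[
\beta_{jk}=\sum_{A\cap\{j,k\}\ne\emptyset}\frac{w_A}{1+S_{A\setminus\{j,k\}}},\qquad
\chi_{jk}=\sum_{A\supset\{j,k\}}\frac{w_A}{(1+S_{A\setminus\{j,k\}})^2}\quad(j\ne k).
\]
Then \eqref{major} holds, because $(t+u)^{-1}\le\phi'(t)(1+u)^{-1}$ for $u\ge0$. Put $a_{jk}=a_j+a_k$. Put also $b_{jj}=a_j$, and $b_{jk}=\sum_{A\supset\{j,k\}}w_A|A|^{-2}$ for $j\ne k$. Then $\sum_kb_{jk}\le2a_j$, and by \eqref{neg},
\[
\|\beta_{jk}\|_8\le Ca_{jk},\qquad\|\chi_{jk}\|_8\le Cb_{jk},\qquad\|Z_{jk}\|_4\le Ca_{jk}b_{jk}.
\]
These three functions are non-increasing in every variable, since $R$ preserves monotonicity.

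We claim that for $t\ge1$,
\begin{equation}\label{window}
\E\big[Z_{jk}I(|F_{jk}-y|\le t\beta_{jk})\big]\le Ct\,(a_{jk}+L)\,a_{jk}b_{jk}.
\end{equation}
Let $J_*$ be the interval from the proof of Lemma \ref{entropy}. The event $\{X_j,X_k\in J_*\}$ has probability at least $1/4$ and is independent of the integrand. On it, $|F-F_{jk}|\le C\beta_{jk}$. Hence the left side of \eqref{window} is at most
\[
4\,\E\big[Z_{jk}I(|F-y|\le Ct\beta_{jk})\big]
\le4\sum_{l\ge0}\E\big[Z^{(l)}I(|F-y|\le Ct2^la_{jk})\big],
\]
where $Z^{(0)}=Z_{jk}$ and $Z^{(l)}=Z_{jk}I(\beta_{jk}>2^{l-1}a_{jk})$ for $l\ge1$. Each $Z^{(l)}$ is non-increasing. By the H\"older and Markov inequalities, $\|Z^{(l)}\|_2\le C4^{-l}\|Z_{jk}\|_4$. Lemma \ref{conc} now gives \eqref{window}.

Condition on $X_j,X_k$ in \eqref{master}, and use \eqref{window} and $\E\psi(X_1)^3<\infty$. We obtain
\[
\Delta\le C\sum_{j,k}b_{jk}\big(a_{jk}^2+La_{jk}\big)\le C\sum_j\big(a_j^3+La_j^2\big)\le CL .
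\]

\emph{Case} (b). We work on $J^n$, where $J=[1/K,K]$ and $\nu(J)=1$. Take $\beta_{jk}=C(a_j+a_k)$. For $j\ne k$, let $\chi_{jk}$ be $K^4h_{jk}$ evaluated with $x_j=x_k=1$. By \eqref{hess} and \eqref{bounded}, condition \eqref{major} holds, $\chi_{jk}\le K^8h_{jk}$ for $j\ne k$, and $\sum_k\chi_{jk}\le Ca_j$ at every point. Thus $Z_{jk}=(a_j+a_k)H_{jk}$, where $H$ is symmetric and non-negative and $\sum_kH_{jk}\le Ca_j$ at every point.

The factors $\omega_{jk}$ are bounded, and the event in \eqref{master} implies $|F-y|\le C\max(a_j,a_k)$. Assign each pair to the index with the larger weight, and sum over the other index. By Lemma \ref{conc} with $Z=1$,
\[
\Delta\le C\sup_y\sum_ja_j^2\,\PP(|F-y|\le Ca_j)\le C\sum_ja_j^2(a_j+L)\le CL .\qedhere
\]
\end{proof}

\section{Almost sure central limit theorem}

Logarithmic averages of normalized sums converge along almost every path, by the theorem of Brosamler \cite{Br}, Schatte \cite{Sc}, and Lacey and Philipp \cite{LP}. Berkes and Cs\'aki \cite{BC} showed that this carries over to non-linear statistics which depend little on their early arguments. We use their scheme. For stable products, Lemma \ref{entropy} allows the dependence to be measured by the weights alone.

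\begin{thm}\label{asclt}
Assume \eqref{mom}, and let $\Pi_n$ be stable products in $n$ variables satisfying \eqref{noether}. Suppose that for some $M,\kappa>0$,
\begin{equation}\label{early}
\sum_{i\le l}a_{n,i}^2\le M\big(\log(en/l)\big)^{-\kappa}B_n^2,\qquad1\le l\le n .
\end{equation}
Then almost surely, for all real $x$,
\[
\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1n\,
I\bigg(\Big(\frac{\Pi_n(X_1,\dots,X_n)}{\exp\E F_n}\Big)^{1/v_n}\le x\bigg)=\PP(e^{\N}\le x).
\]
\end{thm}

\begin{proof}
Let $\mathcal F_l=\sigma(X_1,\dots,X_l)$. The proof of Lemma \ref{entropy} used only that the shares are bounded and positive, that $m_i$ is non-increasing in the other variables, and \eqref{own} and \eqref{transfer}. These properties persist when we integrate out $X_{l+1},\dots,X_n$ and keep only the shares with $i\le l$. Therefore
\begin{equation}\label{condq}
\sum_{i\le l}\E\big(\E[q_{n,i}\mid\mathcal F_l]\big)^2\le C\sum_{i\le l}a_{n,i}^2 .
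\end{equation}

Let $f$ be bounded and Lipschitz, and put $Y_n=f((F_n-\E F_n)/v_n)$. From now on constants may also depend on $f,M,\kappa$, and we may assume $\kappa\le1$. By \eqref{first}, changing $X_i$ from $s$ to $t$, where $i\le l$, changes $\E[Y_n\mid\mathcal F_l]$ by at most
\[
Cv_n^{-1}|\phi(s)-\phi(t)|\,\E[q_{n,i}\mid\mathcal F_l].
\]
The Efron--Stein inequality, \eqref{condq}, \eqref{early} and Theorem \ref{clt}(i) give, for $l\le n$,
\[
|\Cov(Y_l,Y_n)|\le C\big(\Var\E[Y_n\mid\mathcal F_l]\big)^{1/2}\le C\big(\log(en/l)\big)^{-\kappa/2}.
\]
Since $\sum_{l\le n}l^{-1}(\log(en/l))^{-\kappa/2}\le C(\log(en))^{1-\kappa/2}$, it follows that
\[
\Var\Big(\frac1{\log N}\sum_{n\le N}\frac{Y_n}n\Big)\le C(\log N)^{-\kappa/2}.
\]
This bound is summable along $N_k=\lceil\exp(k^{4/\kappa})\rceil$, and $\E Y_n\to\E f(\N)$ by Theorem \ref{clt}(ii). So the logarithmic averages of $Y_n$ converge almost surely to $\E f(\N)$ along $N_k$. They converge along all $N$, because $f$ is bounded and $\log N_{k+1}/\log N_k\to1$. Letting $f$ run through a countable convergence-determining class, and using the continuity of $\Phi$, completes the proof.
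\end{proof}

Condition \eqref{early} holds whenever the weights are equal, and so in cases (a) and (b) of Corollary \ref{examples}. It also holds for initial segments, where $\sum_{i\le l}a_{n,i}^2\le Cl\log^2(en/l)$ and $B_n^2\ge n$. It cannot simply be omitted. If $\Pi_n=x_1\cdots x_{k_n}$ and $k_n$ increases to infinity slowly enough, then \eqref{noether} holds, but at the end of each block on which $k_n$ is constant the logarithmic average of the indicators is within $o(1)$ of $0$ or $1$.

\end{document}
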